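# The gap between the lifted relaxation and the convex envelope of vertex penalizing functionals

Claude

*Autonomous unpublished manuscript*

**Abstract** Bredies, Pock and Wirth introduced non-convex functionals $R$ which charge the level lines of a planar image $\alpha$ times their length plus $\beta$ times a vertex cost, given by a metric on the unit circle. They constructed a convex relaxation $\overline R$ with $\alpha\,\mathrm{TV}\le\overline R\le R$ and asked whether a tighter one exists. We compare $\overline R$ with the tightest possible relaxation, the lower semi-continuous convex envelope $R^{**}$. The two are equivalent on every bounded Lipschitz domain and for every metric in their class. On simply connected domains their ratio is $1+O(\alpha/\beta)$, uniformly over all images. Suppose in addition that the metric is a non-decreasing function of the angle, as for vertex counting and total absolute curvature. Then $R^{**}\le 9\overline R$ for all weights, and for a fixed domain and metric the worst relative gap has the exact order $\min\{1,\alpha/\beta\}$. For such metrics we also give an explicit convex relaxation which is strictly tighter than $\overline R$.

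## 1 Introduction

The curvature of level lines is an effective prior for completing contours and restoring images [13, 11]. The resulting energies are not convex, and even their lower semi-continuous envelopes are delicate objects [3, 12]. Global minimization therefore relies on relaxation, either on graphs [14] or in the space of positions and orientations used by Citti and Sarti [7].

Bredies, Pock and Wirth [4] took the second route for a class of functionals $R$ which penalize the length and the vertices of level lines, with weights $\alpha,\beta>0$. A vertex costs the distance between the adjacent directions in a metric $\rho$ on $S^1$. Their relaxation result [4, Proposition 4.4] provides a convex, lower semi-continuous functional $\overline R$ with
$$\alpha\,\mathrm{TV}\le\overline R\le R. \tag{1.1}$$
The lower bound involves neither $\beta$ nor $\rho$, so it does not tell how much of the vertex penalty survives. In [4, Section 6] it is left open whether and how the relaxation can be tightened.

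The closest later work concerns convex functions of the curvature. The lifting was extended to Euler's elastica in [5], where it is noted that the result is not quite the convex envelope. Chambolle and Pock [6] reformulated this construction and proved that it is exact on characteristic functions of $\mathscr C^2$ sets. We know of no earlier bound for the loss against the convex envelope which holds for all images.

In this paper we prove such bounds for the functionals of [4]. Let $R^{**}$ be the largest convex, $L^1$-lower semi-continuous functional below $R$, and let $\Gamma$ be the least constant with
$$\Gamma^{-1}R^{**}\le\overline R\le R^{**}. \tag{1.2}$$
We show that $\Gamma$ is finite under exactly the assumptions of (1.1). If the domain $\Omega$ is simply connected and $\rho$ is a non-decreasing function of the angle, then
$$c\,\min\Big\{1,\frac{\alpha s_0}{\beta m}\Big\}\ \le\ \Gamma-1\ \le\ \min\Big\{8,\frac{10\,\alpha\operatorname{diam}\Omega}{\beta m}\Big\}. \tag{1.3}$$
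Here $m$ is the cost of a right angle, $4s_0$ is the side of any open square in $\Omega$, and $c>0$ is an absolute constant. In this setting a tighter convex relaxation thus always exists, but no lower semi-continuous one gains more than a factor 9 on any image.

The difficulty is that lifted curves may cross, while level lines may not. A polygon with $n$ vertices can have of the order of $n^2$ crossings, so resolving them one by one is too expensive. We instead add auxiliary curves which cancel each other. One of these constructions uses the averaging over shifted grids known from the deformation theorem of Federer and Fleming [8].

Section 2 fixes the setting. Section 3 reduces the comparison to an inequality for polygonal paths. Section 4 proves the upper bounds (Theorem 4.4), and Section 5 gives the tighter relaxation and the lower bound (Theorem 5.5). Section 6 lists some remaining questions.

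## 2 Functional lifting and the convex envelope

Throughout, $\Omega\subset\mathbb R^2$ is a bounded Lipschitz domain of diameter $d$, and $K=\mathbb R^2\setminus\Omega$. The set $K$ has finitely many components $K_0,\dots,K_J$, with $K_0$ unbounded, and each of them is connected by rectifiable curves. Let $d_0>0$ be the least distance between two components, and put $k=d/d_0$. If $\Omega$ is simply connected, then $d_0=\infty$ and $k=0$. We write $\vartheta^\perp$ for the counterclockwise rotation of $\vartheta$ by $\pi/2$, and refer to [2] for functions of bounded variation.

**Definition 2.1.** A metric $\rho:S^1\times S^1\to[0,\infty[$ is *admissible* if it is a supremum of continuous metrics [4, Assumption 3.1]. It is *isotropic* if, in addition, $\rho(\vartheta,\eta)=r(\angle(\vartheta,\eta))$ for a non-decreasing function $r$ on $[0,\pi]$.

We fix an admissible $\rho$ and weights $\alpha,\beta>0$, and set
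$$m=\min\{\rho(\vartheta,\eta)\mid\vartheta\cdot\eta\le0\},\qquad\lambda=\frac{\alpha d}{\beta m}.$$
By lower semi-continuity, $m>0$. In the isotropic case $m=r(\pi/2)$.

We recall the construction of [4]. Let $C_\rho$ be the set of $\varphi\in\mathscr C(S^1)$ with $\varphi(\vartheta)-\varphi(\eta)\le\rho(\vartheta,\eta)$ for all $\vartheta,\eta$. For $\nu\in\mathscr M(S^1)$ let $\|\nu\|_\rho=\sup_{\varphi\in C_\rho}\langle\nu,\varphi\rangle$. Let $M_\rho$ consist of those $\psi\in\mathscr C_0(\Omega\times S^1)$ with $\nabla_x\psi\in\mathscr C_0$ and $\psi(x,\cdot)\in C_\rho$ for all $x$. For $\mu\in\mathscr M(\Omega\times S^1)$ and $A,B>0$ put
$$T_\rho(\mu)=\sup_{\psi\in M_\rho}\int\nabla_x\psi\cdot\vartheta\,d\mu,\qquad F^{A,B}(\mu)=A\|\mu\|+B\,T_\rho(\mu).$$
The set $M_\nabla$ consists of the pairs $(u,\mu)$ with $u\in\mathrm{BV}(\Omega)$, $\mu\ge0$ and
$$\nabla u(E)=\int_{E\times S^1}\vartheta^\perp d\mu\quad\text{for all Borel sets }E\subset\Omega. \tag{2.1}$$
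If $\nabla u=\sigma|\nabla u|$, the *lifting* $\mu(\nabla u)$ is the image of $|\nabla u|$ under $x\mapsto(x,-\sigma(x)^\perp)$. It satisfies (2.1).

**Definition 2.2.** With $F=F^{\alpha,\beta}$, let
$$R(u)=\int_{\mathbb R}F\big(\mu(\nabla\chi_{\{u>t\}})\big)\,dt,\qquad\overline R^{A,B}(u)=\inf_{(u,\mu)\in M_\nabla}F^{A,B}(\mu)$$
for $u\in\mathrm{BV}(\Omega)$, and let both be $\infty$ elsewhere on $L^1(\Omega)$. We write $\overline R=\overline R^{\alpha,\beta}$.

In [4], $R$ is written with sublevel sets. We use superlevel sets so that the level lines are oriented consistently with $\nabla u$. For isotropic metrics this makes no difference.

We use the following facts from [4, Propositions 3.4, 3.12, 4.1, 4.4 and (4.2)]. One has $\|\delta_\vartheta-\delta_\eta\|_\rho=\rho(\vartheta,\eta)$. The functional $T_\rho$ is sublinear and sequentially weak* lower semi-continuous. The set $M_\nabla$ is convex and sequentially closed under $L^1\times$weak* convergence. Finally, $\overline R$ is convex and lower semi-continuous, and
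$$\overline R(u)\le F(\mu(\nabla u))\le R(u)\quad\text{for }u\in\mathrm{BV}(\Omega). \tag{2.2}$$
In particular $\overline R\le R^{**}$. Since $R$ is positively one-homogeneous, the Fenchel–Moreau theorem gives
$$R^{**}(u)=\sup\Big\{\int_\Omega fu\,dx\ \Big|\ f\in L^\infty(\Omega),\ \int_\Omega fv\,dx\le R(v)\text{ for all }v\in L^1(\Omega)\Big\}. \tag{2.3}$$

## 3 Reduction to polygonal paths

From here until the end of Subsection 4.2, we fix a function $f$ as in (2.3). It has mean zero, because $R$ vanishes on constants. By Bogovskii's theorem [9, Theorem III.3.1], there is $w\in W^{1,3}_0(\Omega,\mathbb R^2)$ with $\operatorname{div}w=f$. Extended by zero, $\omega=w^\perp$ is continuous on $\mathbb R^2$ and vanishes on $K$. Approximating $w$ in $W^{1,3}$, hence uniformly, by test functions, we obtain from (2.1)
$$\int_\Omega fu\,dx=\int\omega(x)\cdot\vartheta\,d\mu\quad\text{for all }(u,\mu)\in M_\nabla. \tag{3.1}$$

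### 3.1 Embedded families

A *path* $\gamma$ is an oriented polygonal line in $\mathbb R^2$ with finitely many edges, of lengths $\ell_i>0$ and directions $\vartheta_i$. Self-intersections are allowed. Its *vertices* are the junctions of consecutive edges. We put
$$L(\gamma)=\sum_i\ell_i,\qquad V(\gamma)=\sum_i\rho(\vartheta_i,\vartheta_{i+1}),$$
and write $\int_\gamma\omega$ for the line integral. For a *closed polygon* the indices are read cyclically. The quantities $L_\Omega$ and $V_\Omega$ count only the length and the vertices inside $\Omega$.

A path with $V<m$ is injective, since all its directions have positive scalar product with the first one.

**Definition 3.1.** A finite family of closed polygons and of paths with endpoints in $K$ is *balanced* if, for every $j$, as many paths start in $K_j$ as end there. It is *embedded* if, altogether, it passes through each point of $\Omega$ at most once.

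**Lemma 3.2.** *Every balanced embedded family satisfies*
$$\sum_\gamma\int_\gamma\omega\le\sum_\gamma\big(\alpha L_\Omega(\gamma)+\beta V_\Omega(\gamma)\big).$$

*Proof.* Join terminal points to initial points by rectifiable curves in $K$, so that only closed curves remain. Let $u$ be their total winding number, restricted to $\Omega$. This integer-valued function is locally constant off the family and increases by one from its right to its left side. Hence $u\in\mathrm{BV}(\Omega)$, and by (3.1) the left-hand side equals $\int fu\le R(u)$.

Each component of the family inside $\Omega$ is a closed polygon or a polygonal arc ending on $\partial\Omega$. Integration along its edges shows that, for $\psi\in M_\rho$, its contribution to $\int\nabla_x\psi\cdot\vartheta\,d\mu(\nabla u)$ is
$$\sum_{\text{vertices }x_i}\big(\psi(x_i,\vartheta_i)-\psi(x_i,\vartheta_{i+1})\big). \tag{3.2}$$
This is at most its vertex cost. The value $n$ of $u$ on the left of a component is constant, so the component belongs to the boundary of $\{u>t\}$ exactly for $t\in[n-1,n[$. Integration in $t$ bounds $R(u)$ by the right-hand side. □

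### 3.2 From paths to lifted measures

The next lemma allows us to use test functions which are only measurable in the direction.

**Lemma 3.3.** *Let $U\subset\subset\Omega$ be open. Let $\Psi$ be a bounded Borel function on $\mathbb R^2\times S^1$ which vanishes outside $U\times S^1$ and satisfies $\Psi(x,\vartheta)-\Psi(x,\eta)\le\rho(\vartheta,\eta)$. Let $\phi\ge0$ be a mollifier on $\mathbb R^2$ with $\overline U+\operatorname{supp}\phi\subset\Omega$. Then, for all $\mu\in\mathscr M(\Omega\times S^1)$,*
$$\int\nabla_x(\phi*\Psi)\cdot\vartheta\,d\mu\le T_\rho(\mu).$$

*Proof.* We first show that $\langle\nu,\Psi(y,\cdot)\rangle\le\|\nu\|_\rho$ for every $\nu\in\mathscr M(S^1)$. We may assume $\|\nu\|_\rho<\infty$, so that $\nu^+$ and $\nu^-$ have equal mass. By Lindelöf's theorem and by taking finite maxima, $\rho$ is the increasing limit of continuous metrics $\rho^n$. Each of them induces the usual topology.

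On a compact metric space, the least transport cost between two measures of equal mass equals the supremum of their difference over 1-Lipschitz functions (Kantorovich–Rubinstein theorem, [15, Theorem 1.14]). So there are couplings $\pi_n$ of $\nu^+$ and $\nu^-$ with $\int\rho^n d\pi_n\le\|\nu\|_\rho$. A weak* cluster point $\pi_\infty$ satisfies $\int\rho^n d\pi_\infty\le\|\nu\|_\rho$ for all $n$. Hence
$$\langle\nu,\Psi(y,\cdot)\rangle=\int\big(\Psi(y,\vartheta)-\Psi(y,\eta)\big)\,d\pi_\infty\le\int\rho\,d\pi_\infty\le\|\nu\|_\rho.$$

Now define $\nu_y\in\mathscr M(S^1)$ by $\langle\nu_y,\varphi\rangle=\int\varphi(\vartheta)\,\nabla\phi(x-y)\cdot\vartheta\,d\mu$. By Fubini's theorem, the integral in the statement is at most $\int_U\|\nu_y\|_\rho\,dy$.

Let $\varphi_1=0,\varphi_2,\dots$ be dense in $C_\rho$. Partition $U$ into Borel sets $U_1,\dots,U_N$ such that $\max_{i\le N}\langle\nu_y,\varphi_i\rangle$ is attained at $i$ for $y\in U_i$. Since $C_\rho$ is convex and contains 0, the function $\sum_i(\phi*\chi_{U_i})(x)\varphi_i(\vartheta)$ lies in $M_\rho$. Testing with it gives
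$$\int_U\max_{i\le N}\langle\nu_y,\varphi_i\rangle\,dy\le T_\rho(\mu).$$
Monotone convergence finishes the proof. □

We now produce a test function by the classical device of optimizing over paths. It plays the role of the dual variable in [6, Proposition 3.3].

**Proposition 3.4.** *Let $A,B>0$, and suppose that every balanced family of paths satisfies*
$$\sum_\gamma\int_\gamma\omega\le\sum_\gamma\big(AL(\gamma)+BV(\gamma)\big). \tag{3.3}$$
*Then $\int_\Omega fu\,dx\le\overline R^{A,B}(u)$ for all $u\in L^1(\Omega)$.*

*Proof.* Fix $(u,\mu)\in M_\nabla$. By (3.1) we must show that $\int\omega\cdot\vartheta\,d\mu\le F^{A,B}(\mu)$.

*Step 1: single paths.* Consider finite sequences of paths which start in $K_0$ and end in $K_j$, each path starting in the component of $K$ where the previous one ends. Let $c_j$ be the supremum of $\sum(\int_\gamma\omega-AL(\gamma)-BV(\gamma))$ over these sequences. It is finite, because adding a fixed path from $K_j$ to $K_0$ gives a balanced family. By construction, every path from $K_i$ to $K_j$ satisfies
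$$\int_\gamma\omega-AL(\gamma)-BV(\gamma)\le c_j-c_i.$$

Choose a smooth $g$ which equals $c_j$ near $K_j$ for each $j$. The field $(\nabla g)^\perp$ is divergence-free and compactly supported in $\Omega$, so $\int\nabla g\cdot\vartheta\,d\mu=0$ by (2.1). Replacing $\omega$ by $\omega-\nabla g$, we may therefore assume
$$\int_\gamma\omega\le AL(\gamma)+BV(\gamma)\quad\text{for every path with endpoints in }K. \tag{3.4}$$
By uniform approximation, and after an arbitrarily small increase of $A$, we may also assume that $\omega$ has compact support in $\Omega$.

*Step 2: endpoints near $K$.* Fix $A'>A$. We claim that for some $\delta>0$, inequality (3.4) holds with $A'$ in place of $A$ for all paths with endpoints in $K^\delta=\{\operatorname{dist}(\cdot,K)\le\delta\}$.

Otherwise there are violating paths $\gamma_n$ with endpoints $p_n,q_n\in K^{1/n}$. They meet $\operatorname{supp}\omega$, so $\liminf L(\gamma_n)>0$. Prolong the first and the last edge until they reach $K$, by at most $d$ each. Then (3.4) gives
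$$(A'-A)L(\gamma_n)\le2d\,(A+\|\omega\|_\infty).$$
Hence $L(\gamma_n)$ is bounded, and so is $V(\gamma_n)\le\|\omega\|_\infty L(\gamma_n)/B$.

Parametrize the paths with constant speed and pass to a subsequence. Then $\gamma_n$ converges uniformly to a Lipschitz curve $\gamma_\infty$ with endpoints $p,q\in K$, while $L(\gamma_n)\to L_\infty>0$ and $V(\gamma_n)\to V_\infty$. We may also assume that the matrices $M_n=\sum_i\ell_i\,\vartheta_i\otimes\vartheta_i$, formed from the edges of $\gamma_n$, converge to some $M$. Line integrals of $\omega$ are continuous under uniform convergence with bounded length, so
$$\int_{\gamma_\infty}\omega\ge A'L_\infty+BV_\infty. \tag{3.5}$$

Suppose that $Me=0$ for a unit vector $e$. Then $\sum_i\ell_i|\vartheta_i\cdot e|\to0$ by the Cauchy–Schwarz inequality, so $\gamma_\infty$ lies in a line. Thus $\int_{\gamma_\infty}\omega=\int_{[p,q]}\omega\le AL_\infty$ by (3.4), contradicting (3.5).

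If $M$ is invertible, let $\xi_n=M_n^{-1}(q-p-q_n+p_n)$, which tends to 0. For large $n$, consider the path which starts at $p$ and has the directions $\vartheta_i$ of $\gamma_n$ and the lengths $\ell_i(1+\xi_n\cdot\vartheta_i)$. It ends at $q$ and has vertex cost $V(\gamma_n)$. These paths converge uniformly to $\gamma_\infty$, with lengths tending to $L_\infty$. Again (3.4) contradicts (3.5), and the claim follows.

*Step 3: the test function.* Define
$$\Psi(x,\vartheta)=\sup_\gamma\Big(\int_\gamma\omega-A'L(\gamma)-BV(\gamma)-B\rho(\vartheta_\gamma,\vartheta)\Big),$$
where $\gamma$ runs over the paths from $K^\delta$ to $x$, and $\vartheta_\gamma$ is the last direction of $\gamma$. For $x\in K^\delta$ we also admit the value 0 in the supremum. By Step 2, $\Psi=0$ on $K^\delta\times S^1$. The triangle inequality gives $\Psi(x,\vartheta)\le\Psi(x,\eta)+B\rho(\vartheta,\eta)$, and appending an edge gives
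$$\Psi(x+t\vartheta,\vartheta)\ge\Psi(x,\vartheta)+\int_{[x,x+t\vartheta]}\omega-A't\qquad(t>0). \tag{3.6}$$
Following the line through $x$ to $K$ in both directions, we deduce $|\Psi|\le d(A'+\|\omega\|_\infty)$.

To see that $\Psi$ is Borel, restrict the supremum to paths with $n$ edges of lengths in $[1/N,N]$. The lengths and directions then range over a compact set. The expression to be maximized, set to $-\infty$ if the initial point is not in $K^\delta$, is jointly upper semi-continuous in these parameters and $(x,\vartheta)$. So the restricted supremum is upper semi-continuous, and there are only countably many pairs $(n,N)$.

For a mollifier $\phi$ with small support, (3.6) yields $(\phi*\omega)\cdot\vartheta\le A'+\nabla_x(\phi*\Psi)\cdot\vartheta$. Integrate against $\mu\ge0$ and apply Lemma 3.3 to $\Psi/B$. This gives
$$\int(\phi*\omega)\cdot\vartheta\,d\mu\le A'\|\mu\|+B\,T_\rho(\mu).$$
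It remains to shrink the support of $\phi$ and then let $A'\to A$. □

## 4 Upper bounds for the convex envelope

We now derive (3.3) from Lemma 3.2 in two ways.

### 4.1 Cutting along straight lines

The first construction works for every admissible metric, because a straight line has no vertex cost in either orientation.

**Proposition 4.1.** *Inequality (3.3) holds with $A=(1+6k)\alpha$ and $B=(1+10\lambda)\beta$.*

*Proof.* Rays and lines are understood to be truncated far away, in $K_0$. Each of them has length at most $d$ in $\Omega$. For a path $\gamma$, let $\tilde\gamma$ be obtained by prolonging the first edge backwards and the last edge forwards to rays. We claim that
$$\int_{\tilde\gamma}\omega\le\alpha L(\gamma)+2\alpha d+(1+4\lambda)\beta V(\gamma). \tag{4.1}$$

Divide the vertices into $N$ consecutive groups. Each group is the longest initial run of the remaining vertices with total cost below $m$, or a single vertex if that vertex alone costs at least $m$. If there are no vertices, take $N=1$. Two consecutive groups together cost at least $m$, so $N-1\le2V(\gamma)/m$.

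Cut $\tilde\gamma$ at the midpoint of each edge which joins two groups. Prolong the incoming piece forwards and the outgoing piece backwards to rays. The two rays form a full line, which we cancel by adding the same line with reversed orientation.

Each prolonged piece runs from $K_0$ to $K_0$, and has cost below $m$ or only one vertex. It is therefore injective, unless it runs back and forth along one ray, in which case its integral vanishes. Apply Lemma 3.2 separately to each injective piece and each added line. The cuts create no vertices and add length at most $2d(N-1)$ in $\Omega$. This proves (4.1).

To remove the two outer rays, let $S(p,\vartheta)$ be the integral of $\omega$ along the ray from $p$ in direction $\vartheta$. For $p,q$ in the same component of $K$ we have
$$|S(p,\vartheta)-S(q,\vartheta)|\le2\alpha d,\qquad|S(q,\vartheta)-S(q,\eta)|\le2\alpha d.$$
Indeed, in each case one ray together with the reverse of the other is a balanced embedded family, unless one ray contains the other. In that event the difference is zero or the integral over the segment between $p$ and $q$, to which Lemma 3.2 applies as well.

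In a balanced family we can pair terminal and initial points within each component of $K$. Removing the outer rays therefore costs at most $4\alpha d$ per path, and
$$\sum_\gamma\int_\gamma\omega\le\sum_\gamma\big(\alpha L(\gamma)+(1+4\lambda)\beta V(\gamma)+6\alpha d\big). \tag{4.2}$$

Before using (4.2), remove from the family all paths with $V<m$ whose endpoints lie in the same component. Each of these satisfies (3.3) by Lemma 3.2, and the remaining family is still balanced. Every remaining path has $V/m+L/d_0\ge1$, hence $6\alpha d\le6\lambda\beta V+6k\alpha L$. □

### 4.2 Strips and grids

For large $\lambda$, full lines are too expensive, and we work at the scale $\beta m/\alpha$ instead. Until Theorem 4.4, let $\rho$ be isotropic. Monotonicity and the triangle inequality give
$$r(s)\le\sum_ir(t_i)\quad\text{whenever }s,t_i\in[0,\pi]\text{ and }s\le\sum_it_i. \tag{4.3}$$
In particular $m\le r(\pi)\le2m$. For $0<t\le\pi$ we obtain
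$$\frac t\pi\le\frac{r(t)}m,\qquad\int_{\pi-t}^\pi r(s)\,ds\le r(t)\int_{\pi-t}^\pi\Big\lceil\frac st\Big\rceil ds=\pi\,r(t). \tag{4.4}$$
The first inequality uses $\lceil\pi/(2t)\rceil\le\pi/t$, and the identity uses $\int_{x-1}^x\lceil y\rceil\,dy=x$.

Let $h=2\beta m/(5\alpha)$. Choose a uniformly random orthonormal frame $e_1,e_2$, let $Z=\{ae_1+be_2\mid|a|,|b|<h/2\}$, and choose $z$ uniformly in $Z$. The direction of $z$ is uniform and independent of $|z|$, and
$$2\alpha\,\mathbb E|z|\le2\alpha h/\sqrt6\le\beta m/3. \tag{4.5}$$
For a path $\gamma$ from $p$ to $q$, let $\gamma^z$ consist of $[p,p+z]$, the translate $\gamma+z$, and $[q+z,q]$.

**Lemma 4.2.** *For isotropic $\rho$, every path with endpoints in $K$ satisfies*
$$\int_\gamma\omega-\mathbb E\int_{\gamma^z}\omega\le2\alpha L(\gamma)+\tfrac{13}3\beta V(\gamma)+\tfrac73\beta r(\pi).$$

*Proof.* Almost surely no edge is parallel to $z$. Call a vertex *critical* if $z^\perp\cdot\vartheta$ changes sign there, and cut $\gamma$ at its $N$ critical vertices. Each piece is a graph over the line $\mathbb Rz^\perp$. So the piece, the reverse of its translate by $z$, and two segments parallel to $z$ form a simple closed polygon.

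The integrals over these $N+1$ polygons add up to $\int_\gamma\omega-\int_{\gamma^z}\omega$. Their lengths add up to $2L(\gamma)+2(N+1)|z|$. We apply Lemma 3.2 to each of them.

Consider a vertex of $\gamma$ with turning angle $t$. It is critical exactly if the line $\mathbb Rz$ meets the arc of length $t$ between its two directions. The position $a\in\,]0,t[$ of the intersection has density $1/\pi$. A critical vertex produces four vertices, with turning angles $a$, $\pi-a$, $t-a$ and $\pi-t+a$. A non-critical vertex produces two vertices with angle $t$. By (4.4), the expected cost is
$$2\Big(1-\frac t\pi\Big)r(t)+\frac2\pi\int_0^t\big(r(a)+r(\pi-a)\big)\,da\le4r(t).$$
Of the remaining four vertices, $p$ and $q$ lie in $K$ and are not counted, while $p+z$ and $q+z$ cost at most $r(\pi)$ each.

Finally, a vertex is critical with probability $t/\pi$, so $\mathbb EN\le V(\gamma)/m$ by (4.4). By independence and (4.5),
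$$2\alpha\,\mathbb E\big((N+1)|z|\big)\le\tfrac13\beta\big(V(\gamma)+m\big).$$
Adding these contributions proves the lemma. □

**Lemma 4.3.** *For isotropic $\rho$, every balanced family of paths satisfies*
$$\sum_\gamma\mathbb E\int_{\gamma^z}\omega\le\sum_\gamma\big(5\alpha L(\gamma)+\tfrac73\beta r(\pi)\big).$$

*Proof.* Given the frame, choose $y$ uniformly in $Z$. Consider the grid $y+h\mathbb Ze_1+h\mathbb Ze_2$, with a translate of $Z$ as the cell around each grid point. Almost surely the paths avoid all cell corners, and their vertices and endpoints avoid all cell boundaries. Write $\hat x$ for the centre of the cell containing $x$.

Replace a path $\gamma$ from $p$ to $q$ by the following path $\hat\gamma$. It starts with the *connector* $[p,\hat p]$, makes a *step* between neighbouring centres whenever $\gamma$ changes cells, and ends with the connector $[\hat q,q]$. We claim that
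$$\mathbb E\int_{\hat\gamma}\omega=\mathbb E\int_{\gamma^z}\omega. \tag{4.6}$$

Both $\hat p-p$ and $\hat q-q$ have the law of $z$, which accounts for the connectors. For the steps, fix the frame and parametrize $\gamma$ by arclength. Crossings of the cell boundaries orthogonal to $e_1$ depend only on $y\cdot e_1$ and occur with intensity $|\gamma'\cdot e_1|/h$. The step belonging to a crossing at $x$ is
$$x+be_2+[-h/2,h/2]\,e_1,$$
oriented by the sign of $\gamma'\cdot e_1$. Given $y\cdot e_1$, the offset $b$ is uniform in $]-h/2,h/2[$. The expected contribution of these steps is therefore
$$\int(\gamma'(s)\cdot e_1)\,\frac1{h^2}\int_Z\omega(\gamma(s)+z)\cdot e_1\,dz\,ds.$$
Adding the same expression for $e_2$ proves (4.6). We also see that the expected number of steps is at most $\sqrt2L(\gamma)/h$.

Now form a directed multigraph whose nodes are the grid points and the components $K_j$, and whose edges are all steps and connectors of the family. Since the family is balanced, in-degree equals out-degree at every node. The edges thus split into directed cycles without repeated nodes.

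Almost surely no connector is parallel to $e_1$ or $e_2$, and no two distinct endpoints are collinear with a grid point. Then any two of our segments either coincide as sets or meet at most in a common grid point. So each cycle is either one segment traversed back and forth, with integral zero, or a balanced embedded family. In the second case we apply Lemma 3.2.

A vertex between two steps costs at most $m$, and we charge it to the incoming step. Every other vertex costs at most $r(\pi)$, and we charge it to an adjacent connector. Each edge is charged at most once. By (4.5), the two connectors of a path contribute at most $\frac73\beta r(\pi)$ in expectation. Its steps contribute at most
$$(\alpha h+\beta m)\frac{\sqrt2L(\gamma)}h=\tfrac72\sqrt2\,\alpha L(\gamma)\le5\alpha L(\gamma).\qquad\square$$

Together, the two constructions give the following bounds for the constant in (1.2).

**Theorem 4.4.** *Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain and $\alpha,\beta>0$.*

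1. *For every admissible metric,*
$$\overline R\le R^{**}\le\overline R^{(1+6k)\alpha,\,(1+10\lambda)\beta},\qquad\text{hence}\quad\Gamma\le1+\max\{6k,10\lambda\}.$$
2. *For every isotropic metric,*
$$R^{**}\le\overline R^{(7+10k/\lambda)\alpha,\,9\beta}\qquad\text{and}\qquad\Gamma\le9+13k.$$

*In particular, if $\Omega$ is simply connected, then $\Gamma\le1+10\lambda$ for every admissible metric and $\Gamma\le9$ for every isotropic metric.*

*Proof.* The first statement follows from Propositions 4.1 and 3.4 by taking the supremum over $f$ in (2.3).

For the second, Lemmas 4.2 and 4.3 give, for every balanced family of paths,
$$\sum_\gamma\int_\gamma\omega\le\sum_\gamma\big(7\alpha L(\gamma)+\tfrac{13}3\beta V(\gamma)+\tfrac{14}3\beta r(\pi)\big). \tag{4.7}$$
By (4.3), a path with $V<r(\pi)$ has total turning angle below $\pi$. Its directions then lie in an open half circle, so it is injective. We first remove all such paths whose endpoints lie in the same component, and treat them by Lemma 3.2.

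Every remaining path has $V\ge r(\pi)$ or $L\ge d_0$. For these paths the last term in (4.7) is at most $\frac{14}3\beta V+10\beta mL/d_0$. Since $\beta m/d_0=\alpha k/\lambda$, this proves (3.3) with the stated weights, and Proposition 3.4 applies.

Finally, $\Gamma\le9+13k$ follows from the first statement if $\lambda\le4/5$, and from the bound just proved if $\lambda>4/5$. □

**Example 4.5.** The regularizers $\mathrm{TVX}_0^{\alpha,\beta}$ and $\mathrm{TVX}_1^{\alpha,\beta}$ of [4] are the functionals $\overline R$ for the discrete metric $\rho_0$ and the geodesic metric $\rho_1$. Both metrics are isotropic, with $m=1$ and $m=\pi/2$ respectively. On a simply connected domain, each regularizer is therefore within the factor $\min\{9,1+10\alpha d/\beta\}$ of the corresponding convex envelope.

A bound independent of the weights also holds without isotropy if the metric is bounded.

**Proposition 4.6.** *Let $\Omega$ be simply connected, and let $\rho$ be admissible with $\rho\le D<\infty$. Put $m'=\min\{\rho(\vartheta,\eta)\mid\angle(\vartheta,\eta)\ge\pi/8\}$. Then $\Gamma\le27D/m'$ for all $\alpha,\beta>0$.*

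*Proof.* Since $\rho\le D\rho_0$, the function $f$ also satisfies the constraint in (2.3) for the isotropic metric $D\rho_0$. By (4.7), every path with $n$ edges and endpoints in $K$ has integral at most $7\alpha L+5\beta Dn$.

Let $\gamma$ have endpoints in $K$. If $V<m'\le m$, Lemma 3.2 applies. Otherwise cut $\gamma$ greedily at vertices into $N\le1+V/m'\le2V/m'$ pieces of cost below $m'$. The directions of a piece are within less than $\pi/8$ of its first direction, hence within less than $\pi/4$ of its chord. Apart from its ends, the piece thus lies in the open square which has the chord as a diagonal.

Replace each piece by two sides of this square. The differences are simple closed polygons, of total length at most $(1+\sqrt2)L$ and total vertex cost at most $V+3DN$. The new path has $2N$ edges and length at most $\sqrt2L$. Hence
$$\int_\gamma\omega\le(1+8\sqrt2)\alpha L+\beta V+13\beta DN\le\frac{27D}{m'}(\alpha L+\beta V),$$
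and Proposition 3.4 concludes the proof. □

### 4.3 Application to imaging problems

The bounds on $\Gamma$ give guarantees for the minimizers whose existence is shown in [4, Theorem 4.7], and for a non-convex ratio problem.

**Corollary 4.7.** *Let $\rho$ be admissible.*

1. *If $G\ge0$ and $u^*$ minimizes $G+\overline R$ on $L^2(\Omega)$, then $G(u^*)+R^{**}(u^*)\le\Gamma\inf(G+R^{**})$.*
2. *If $G(u)=\frac12\|u-g\|_2^2$ with $g\in L^2(\Omega)$, and $u^{**}$ minimizes $G+R^{**}$, then $\|u^*-u^{**}\|_2^2\le(\Gamma-1)\overline R(u^*)$.*
3. *Let $g\in L^\infty(\Omega)$ have mean zero. Let $S\ge0$ be the least constant with $\int_Eg\le S\,R(\chi_E)$ whenever $R(\chi_E)<\infty$. Then*
$$S\le\sup\Big\{\int_\Omega gu\,dx\ \Big|\ \overline R(u)\le1\Big\}\le\Gamma S.$$

*Proof.* The first statement is immediate from (1.2). Adding the strong convexity inequalities at the two minimizers gives
$$\|u^*-u^{**}\|_2^2\le(R^{**}-\overline R)(u^*)-(R^{**}-\overline R)(u^{**}),$$
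which implies the second. In the third, the lower bound follows from $\overline R\le R$. For $S'>S$, the layer cake formula gives $\int gu\le S'R(u)$ for all $u$. Hence $\int gu\le S'R^{**}(u)\le S'\Gamma\,\overline R(u)$. □

## 5 A tighter convex relaxation

In this section $\rho$ is isotropic, and $e_1,e_2$ is the standard basis. After a rigid motion, assume $]-2s,2s[^2\subset\Omega$ for some $s>0$, and let
$$P=[-\tfrac32s,-\tfrac12s]\times[\tfrac12s,\tfrac32s].$$
We lift separately the parts of an image above and below its mean over $P$. A linear inequality ties the splitting level to $P$.

**Definition 5.1.** Let $\widetilde R(u)$ be the infimum of $F(\mu^+)+F(\mu^-)$ over all pairs $(v^+,\mu^+),(v^-,\mu^-)\in M_\nabla$ such that $u-v^+-v^-$ is constant, $v^-\le0\le v^+$, and
$$\int_P(v^+-v^-)\,dx\le s\,(\mu^++\mu^-)(P\times S^1). \tag{5.1}$$

This uses two lifted measures instead of one, and all constraints are linear.

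**Proposition 5.2.** *The functional $\widetilde R$ is convex and lower semi-continuous on $L^1(\Omega)$, and $\overline R\le\widetilde R\le R^{**}$.*

*Proof.* Convexity is clear. Since $(u,\mu^++\mu^-)\in M_\nabla$, sublinearity of $F$ gives $\overline R\le\widetilde R$.

Let $u_n\to u$ with $\widetilde R(u_n)$ bounded, and take almost optimal $v_n^\pm,\mu_n^\pm$. The measures are bounded. By (2.1), (5.1) and Poincaré's inequality, the functions $v_n^\pm$ are bounded in $\mathrm{BV}(\Omega)$. A subsequence converges in $L^1\times$weak*, and all constraints pass to the limit. For (5.1) this holds because the mass of a compact set is upper semi-continuous. Lower semi-continuity of $\widetilde R$ now follows from that of $F$.

It remains to show $\widetilde R\le R$. For $u\in\mathrm{BV}(\Omega)$ with mean $t$ over $P$, take
$$v^+=\max(u-t,0),\qquad v^-=\min(u-t,0),\qquad\mu^\pm=\mu(\nabla v^\pm).$$
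The Poincaré inequality $\int_P|u-t|\le s|\nabla u|(P)$ for a square of side $s$ gives (5.1). By (2.2), $F(\mu^+)+F(\mu^-)\le R(v^+)+R(v^-)=R(u)$. □

We compare the relaxations on a figure eight. Let
$$Q_1=\,]0,s[^2,\qquad Q_2=\,]-s,0[^2,\qquad u_0=\chi_{Q_1}-\chi_{Q_2}.$$
Let $\mu_1$ and $\mu_2$ be the liftings of $\nabla\chi_{Q_1}$ and $-\nabla\chi_{Q_2}$. Then $\mu_0=\mu_1+\mu_2$ is the lifting of $\nabla u_0$. It is carried by one closed polygon of length $8s$, with six right angles and a crossing at the origin. By (3.2),
$$\overline R(u_0)\le8\alpha s+6\beta m. \tag{5.2}$$

We need an angular test function. Take $\varphi_0\in C_\rho$ with $\varphi_0(e_2)=0$ and $\varphi_0(e_1)=\bar m$, where $\bar m$ may be chosen arbitrarily close to $m$. Put
$$\varphi(\vartheta)=\varphi_0\big(|\vartheta\cdot e_1|,|\vartheta\cdot e_2|\big).$$
Folding onto the first quadrant does not increase angles, so $\varphi\in C_\rho$. Moreover, $\varphi$ is even and $|\varphi|\le m$.

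The next proof uses the test fields behind the monotonicity formula for varifolds [1].

**Lemma 5.3.** *If $(u_0,\mu)\in M_\nabla$ and $T_\rho(\mu)<\infty$, then $\mu\ge\mu_0$ and $T_\rho(\mu)\ge6m$.*

*Proof.* Let $Y$ be a line or a point, and $g_\varepsilon=(\varepsilon^2+\operatorname{dist}(\cdot,Y)^2)^{1/2}$. This function is smooth and convex, with $|\nabla g_\varepsilon|\le1$. Let $\zeta\in\mathscr C_c^\infty(\Omega,[0,1])$ equal 1 on $W=[-\frac32s,\frac32s]^2$. By the first inequality in (4.4), the function $\frac m\pi\zeta\,\nabla g_\varepsilon\cdot\vartheta$ lies in $M_\rho$. Hence
$$\int_{W\times S^1}\vartheta\cdot\nabla^2g_\varepsilon\,\vartheta\,d\mu\le\frac\pi mT_\rho(\mu)+\|\nabla\zeta\|_\infty\|\mu\|\quad\text{for all }\varepsilon>0. \tag{5.3}$$

Let $Y$ be the line through an edge of the figure eight, with direction $\tau$. On $Y$ the integrand equals $(\vartheta\cdot\tau^\perp)^2/\varepsilon$. So $\vartheta=\pm\tau$ holds $\mu$-almost everywhere over the edge. For Borel subsets $E$ of the edge, (2.1) gives
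$$\mu(E\times\{\tau\})-\mu(E\times\{-\tau\})=\mathscr H^1(E).$$
This proves $\mu\ge\mu_0$.

Next let $Y=\{p\}$, where $p$ is one of the six vertices. Write $y=x-p$ and $n=y/|y|$. The integrand in (5.3) is
$$\frac{\varepsilon^2+(y^\perp\cdot\vartheta)^2}{(\varepsilon^2+|y|^2)^{3/2}}.$$
Therefore $\mu(B_\varepsilon(p)\times S^1)=O(\varepsilon)$. By Fatou's lemma, $(n^\perp\cdot\vartheta)^2/|y|$ is $\mu$-integrable near $p$, so the integral of $(n^\perp\cdot\vartheta)^2$ over $B_\varepsilon(p)\times S^1$ is $o(\varepsilon)$.

Since $\varphi$ is even and continuous, for each $\delta>0$ there is $C_\delta$ with $|\varphi(\vartheta)-\varphi(n)|\le\delta+C_\delta(n^\perp\cdot\vartheta)^2$. Consequently,
$$\int_{B_\varepsilon(p)\times S^1}|\varphi(\vartheta)-\varphi(n)|\,d\mu=o(\varepsilon).$$
Let $\zeta_p\in\mathscr C_c^\infty(B_\varepsilon(p),[0,1])$ equal 1 near $p$, with $|\nabla\zeta_p|\le2/\varepsilon$. Then
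$$\int\varphi(\vartheta)\nabla\zeta_p\cdot\vartheta\,d\mu=\int\varphi(n)\nabla\zeta_p\cdot\vartheta\,d\mu+o(1).$$
The last integrand is linear in $\vartheta$, so by (2.1) we may replace $\mu$ by $\mu_0$ there. Near $p$ we have $\vartheta=\pm n$ for $\mu_0$-almost every point. By (3.2), the integral therefore equals $\pm\bar m$.

Testing $\mu$ with $\sum_p\pm\zeta_p(x)\varphi(\vartheta)\in M_\rho$, with matching signs, gives $T_\rho(\mu)\ge6\bar m$ as $\varepsilon\to0$. Now let $\bar m\to m$. □

**Proposition 5.4.** *There is an absolute constant $C_0\ge1$ such that*
$$\widetilde R(u_0)\ge8\alpha s+6\beta m+2\min\{\alpha s/C_0,\ \beta m\}.$$

*Proof.* Below, $C$ denotes absolute constants. Take $v^\pm,\mu^\pm$ as in Definition 5.1 with finite cost, and put $\mu=\mu^++\mu^-$. By Lemma 5.3, $\mu\ge\mu_0$. Let
$$\Delta=\|\mu-\mu_0\|=\|\mu\|-8s.$$
We show that if the excess length $\Delta$ is small, then $\mu^+$ and $\mu^-$ must separate the two squares.

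The open set $O=\,]-2s,2s[^2\setminus(\overline Q_1\cup\overline Q_2)$ contains $P$, and $\mu(O\times S^1)\le\Delta$. By (2.1) and (5.1),
$$|\nabla v^\pm|(O)\le\Delta,\qquad\int_P|v^\pm|\,dx\le s\Delta.$$
The set $O$ is a connected union of six open rectangles, and each side of $Q_1$ or $Q_2$ lies on the boundary of one of them. Apply the Poincaré and trace inequalities on these rectangles, after scaling to $s=1$. For the traces from $O$ we get
$$\int_{\partial Q_1\cup\partial Q_2}|v^\pm_{\rm out}|\,d\mathscr H^1\le C\Delta.$$

From now on we omit the corners from $\partial Q_i$. Let $\tau$ be the unit tangent of the figure eight, and $\Lambda_i=\{(x,\tau(x))\mid x\in\partial Q_i\}$. Outside $\Lambda_1\cup\Lambda_2$, the measure $\mu$ has mass at most $\Delta$. On $\partial Q_2$ the vector $\tau^\perp$ is the outer normal. Using (2.1) and $v^+\ge0$, we obtain
$$\mu^+(\Lambda_2)-\Delta\le\int_{\partial Q_2\times S^1}\tau\cdot\vartheta\,d\mu^+=\int_{\partial Q_2}(v^+_{\rm out}-v^+_{\rm in})\,d\mathscr H^1\le C\Delta.$$
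On $\partial Q_1$ the vector $\tau^\perp$ is the inner normal, and $v^-\le0$ gives $\mu^-(\Lambda_1)\le C\Delta$ in the same way. Since $\mu_i$ is concentrated on $\Lambda_i$ and $\|\mu-\mu_0\|=\Delta$, it follows that
$$\|\mu^+-\mu_1\|+\|\mu^--\mu_2\|\le C\Delta.$$

Choose $\zeta\in\mathscr C_c^\infty(\Omega,[-1,1])$ with $|\nabla\zeta|\le C/s$ and with alternating values $\pm1$ at the corners of $Q_1$. With the right signs, testing $\mu_1$ with $\zeta\varphi\in M_\rho$ gives $4\bar m$. Testing $\mu^+$ with the same function and letting $\bar m\to m$ yields $T_\rho(\mu^+)\ge4m-Cm\Delta/s$. The same argument applies to $\mu^-$ and $Q_2$. Together with Lemma 5.3 and the sublinearity of $T_\rho$, this gives
$$F(\mu^+)+F(\mu^-)\ge8\alpha s+\alpha\Delta+\beta m\max\{6,\ 8-C_0\Delta/s\}.$$
The minimum of the right-hand side over $\Delta\ge0$ is attained at $\Delta=0$ or at $\Delta=2s/C_0$, and equals the stated bound. □

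In particular, $\widetilde R(u_0)=R(u_0)=8\alpha s+8\beta m$ once $\alpha s\ge C_0\beta m$. The new relaxation then recovers both vertices which $\overline R$ loses at the crossing.

**Theorem 5.5.** *There is an absolute constant $c>0$ with the following property. Let $\Omega$ be a bounded Lipschitz domain containing an open square of side $4s_0$, let $\rho$ be isotropic, and let $\alpha,\beta>0$. Then $\overline R\ne R^{**}$, and*
$$\Gamma\ge1+c\min\Big\{1,\frac{\alpha s_0}{\beta m}\Big\}.$$
*If $\Omega$ is also simply connected, then (1.3) holds.*

*Proof.* Take $s=\min\{s_0,\beta m/\alpha\}$. By (5.2), $\overline R(u_0)\le14\beta m$. By (5.2) and Propositions 5.2 and 5.4,
$$R^{**}(u_0)-\overline R(u_0)\ge2\alpha s/C_0.$$
This proves the lower bound with $c=1/(7C_0)$. The upper bound in (1.3) is Theorem 4.4. □

## 6 Conclusions

Under the assumptions of [4], the lifted relaxation is equivalent to the convex envelope of the level line energy. On simply connected domains it is asymptotically optimal as $\alpha/\beta\to0$. For isotropic metrics on such domains, the question of a tighter relaxation has a quantitative answer: Definition 5.1 provides one, the possible gain is at most a factor 9, and its order is given by (1.3).

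We do not claim that the numerical constants are optimal, and the lower bound is proved only for isotropic metrics. The comparison is with the convex envelope. Apart from the ratio problem in Corollary 4.7, we make no claim about approximating non-convex problems of the form $\min(G+R)$. It would be interesting to find the best constants for $\mathrm{TVX}_0$ and $\mathrm{TVX}_1$, and to obtain corresponding bounds for the elastica relaxation of [5, 6]. A non-zero gap for the convex lifting of the Mumford–Shah functional was recently shown in [10], and its possible size raises a similar question.

## References

1. Allard, W.K.: On the first variation of a varifold. Ann. of Math. **95**, 417–491 (1972)
2. Ambrosio, L., Fusco, N., Pallara, D.: Functions of Bounded Variation and Free Discontinuity Problems. Oxford University Press (2000)
3. Bellettini, G., Mugnai, L.: Characterization and representation of the lower semicontinuous envelope of the elastica functional. Ann. Inst. H. Poincaré Anal. Non Linéaire **21**, 839–880 (2004)
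4. Bredies, K., Pock, T., Wirth, B.: Convex relaxation of a class of vertex penalizing functionals. J. Math. Imaging Vision **47**, 278–302 (2013)
5. Bredies, K., Pock, T., Wirth, B.: A convex, lower semicontinuous approximation of Euler's elastica energy. SIAM J. Math. Anal. **47**, 566–613 (2015)
6. Chambolle, A., Pock, T.: Total roto-translational variation. Numer. Math. **142**, 611–666 (2019); arXiv:1709.09953
7. Citti, G., Sarti, A.: A cortical based model of perceptual completion in the roto-translation space. J. Math. Imaging Vision **24**, 307–326 (2006)
8. Federer, H., Fleming, W.H.: Normal and integral currents. Ann. of Math. **72**, 458–520 (1960)
9. Galdi, G.P.: An Introduction to the Mathematical Theory of the Navier–Stokes Equations, 2nd edn. Springer (2011)
10. Carioni, M., Patrini, G.: A non-zero gap for the planar Mumford–Shah convex lifting and the nonexistence of crack-tip calibrations. arXiv:2611.26245 (2026)
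11. Masnou, S., Morel, J.M.: Level lines based disocclusion. In: Proc. IEEE ICIP, pp. 259–263 (1998)
12. Masnou, S., Nardi, G.: A coarea-type formula for the relaxation of a generalized elastica functional. J. Convex Anal. **20**, 617–653 (2013)
13. Mumford, D.: Elastica and computer vision. In: Algebraic Geometry and Its Applications, pp. 491–506. Springer (1994)
14. Schoenemann, T., Kahl, F., Masnou, S., Cremers, D.: A linear framework for region-based image segmentation and inpainting involving curvature penalization. Int. J. Comput. Vis. **99**, 53–68 (2012)
15. Villani, C.: Topics in Optimal Transportation. American Mathematical Society (2003)
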